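# An Elementary Proof of the Capacity Bounds for Diffusion-Based Molecular Timing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farsad, Murin, Eckford, and Goldsmith bounded the capacity of the single-particle diffusion-based molecular timing (DBMT) channel with a finite particle lifetime, where the rate is optimized over the symbol interval. Their lower bound rests on the entropy power inequality (EPI). This paper proves their theorem without the EPI. Its place is taken by one application of the concavity of $-t\ln t$, which yields a strictly larger lower bound. The argument covers any delay that has a bounded density conditioned on arrival. The entropy of the truncated Lévy delay, which makes the bounds explicit, is obtained by integrating the exponential series. The same bounds hold for first-arrival and average receivers with any finite number of particles, in terms of the exact entropy of their noise.

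## I. Introduction

In a molecular timing (MT) channel, a transmitter conveys a message by choosing when to release a particle, and a receiver records when the particle reaches it. The travel time acts as additive noise. With drift, this noise is inverse Gaussian, and the resulting channel was studied in [3], [4]. Without drift it is Lévy distributed, and particles can easily overtake one another.

The works [1], [2] removed this difficulty by giving each particle a finite lifetime, which makes the channel memoryless. Their central result, [1, Theorem 3], is a pair of explicit bounds on the capacity per unit time. It builds on a capacity expression [1, Theorem 1] and a formula for the noise entropy [1, Theorem 2 and Lemma 1]. It is also the template for the bounds on multi-particle receivers in [1].

The one deep step in that proof is the lower bound, which applies the EPI to a uniform input. According to [1], the use of the EPI for MT channels began in [4]. The classical proofs of the EPI use Fisher information along the heat flow [5] or the sharp form of Young's inequality [6]. The shortest complete route to [1, Theorem 3] that we know uses Rioul's proof [7]. That route requires Gaussian smoothing and a limit, an equivalent form of the EPI, two transport maps, and a rotation of Gaussian variables.

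We show that none of this is needed. Let $Z$ be the delay conditioned on arrival, assumed to have a bounded density, and let $U_a$ be an independent uniform input on $[0,a]$. The concavity of $-t\ln t$ shows directly that

$$a\,\big(h(U_a+Z)-\ln a\big)\quad\text{is nondecreasing in } a.$$

The trivial bound $h(U_s+Z)\ge h(Z)$, used at one short interval $s$, therefore carries over to all longer intervals. At the interval that maximizes the bound of [1], the result is strictly better than the EPI.

The quantity $h(U_a+Z)-\ln a$ is well known. It is the entropy of a dithered quantizer [8], and the entropy at scale $a$ of [9, Sec. 2.2], where it is attributed to Wang. The closest result to ours that we know is [9, Lemma 8]. It starts from the same integral formula and shows that this quantity is nonincreasing and Lipschitz in $\ln a$.

We also prove the two supporting results, so nothing from [1] is assumed. For the capacity expression we use Shannon's threshold decoder [10] in place of quantization and strong typicality. For the noise entropy we use the classical Gaussian representation of the Lévy law in place of incomplete gamma derivatives, a Meijer G-function, and computer algebra. The uniform input, the converse, and the upper bound argument are the same as in [1].

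Section II sets up the model, and Section III proves the main theorem. Section IV gives consequences for several particles, Section V gives a numerical example, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Notation

Logarithms are natural, so rates are in nats per second; dividing by $\ln 2$ gives bits per second. We write $h(\cdot)$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The random variable (RV) $U_a$ is uniform on $[0,a]$ and independent of all others.

An RV with a bounded density and bounded support has finite entropy. For such an RV $V$ we use two basic facts [11, Ch. 8]:

- **F1)** If $V$ lies in an interval of length $\ell$, then $h(V)\le\ln \ell$.
- **F2)** If $V'$ is bounded and independent of $V$, then $h(V+V')\ge h(V+V'\mid V')=h(V)$.

### B. Molecular Timing Channel

Let $a>0$ be the symbol interval and $0<\tau<\infty$ the particle lifetime. These are $\tau_x$ and $\tau_n$ in [1]. Each channel use lasts $a+\tau$ seconds. Measured from its start, the input is a release time $X\in[0,a]$, and the output is

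$$Y=\begin{cases}X+T, & T\le\tau,\\ \phi, & T>\tau,\end{cases}\tag{1}$$

where $\phi$ means that nothing arrives. The delays $T\in(0,\infty]$ of different uses are independent and identically distributed (i.i.d.), and independent of the inputs.

Let $p=\Pr\{T\le\tau\}$. Let $Z$ be independent of $X$, with the law of $T$ given $T\le\tau$. Throughout the paper we assume:

- **A)** $p>0$, and $Z$ has a bounded density $f$.

We denote the distribution function of $Z$ by $F$ and set

$$b=e^{h(Z)}.$$

By F1), $0<b\le\tau$.

### C. Capacity Formulation

**Definition 1 (Code).** A code of length $K$, rate $R$, and symbol interval $a$ consists of $N=\lceil e^{K(a+\tau)R}\rceil$ equally likely codewords in $[0,a]^K$, and a decoder that estimates the message from the $K$ outputs.

**Definition 2 (Capacity).** The capacity $\mathsf C(\tau)$ is the supremum of the rates for which, for some $a$, there are codes whose average error probability tends to zero as $K\to\infty$.

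### D. Diffusion-Based MT Channel

In the DBMT channel, $T$ has the Lévy density with parameter $c>0$:

$$f_T(t)=\sqrt{\frac{c}{2\pi t^3}}\;e^{-c/(2t)},\qquad t>0.\tag{2}$$

This density is positive and bounded, so A) holds for all $c$ and $\tau$.

## III. The Capacity of the Single-Particle Channel

We first record the capacity expression and the noise entropy, and then prove the bounds.

**Theorem 1.** *Under A), the capacity of the channel (1) is*

$$\mathsf C(\tau)=\sup_{a>0}\ \sup_{X\in[0,a]}\ \frac{p\,\big(h(X+Z)-h(Z)\big)}{a+\tau}.\tag{3}$$

*The value is unchanged if $X$ is required to have a density.*

*Proof:* See Appendix A. ∎

Since $h(X+Z)-h(Z)=I(X;X+T\mid T\le\tau)$, this is [1, Theorem 1]. The maximum written there is read as a supremum, as [1] does not address attainment.

### A. The Entropy of the Truncated Lévy Delay

**Lemma 1.** *For the DBMT channel, let $r=\sqrt{c/(2\tau)}$ and*

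$$g=\sum_{k\ge0}\frac{(-r^2)^k}{k!\,(2k+1)^2}={}_2F_2\big(\tfrac12,\tfrac12;\tfrac32,\tfrac32;-r^2\big).$$

*Then $p=\operatorname{erfc}(r)$ and $h(Z)=\ln p+\eta/p$, where*

$$\eta=\frac p2\ln\frac{2\pi}{c}+\frac32\Big[\ln(2c)+\gamma-(1-p)\ln\tau-\frac{4rg}{\sqrt\pi}\Big]+\frac p2+\frac{re^{-r^2}}{\sqrt\pi}\tag{4}$$

*and $\gamma$ is Euler's constant.*

*Proof:* See Appendix B. ∎

Equation (4) is the formula of [1, Lemma 1] in nats. It serves only to evaluate $p$ and $b$, and the next subsection does not use it.

### B. Bounds on the Capacity

The following lemma replaces the EPI.

**Lemma 2.** *Under A), for every $a\ge b/e$,*

$$h(U_a+Z)\ \ge\ \ln a+\frac{b}{ea}.\tag{5}$$

*Proof:* Let $\psi(t)=-t\ln t$, with $\psi(0)=0$. The density of $U_a+Z$ at $y+a$ is $(F(y+a)-F(y))/a$. Hence, for all $a>0$,

$$\Phi(a)\triangleq a\big(h(U_a+Z)-\ln a\big)=\int_{-\infty}^{\infty}\psi\big(F(y+a)-F(y)\big)\,dy.$$

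The increment of a concave function over an interval cannot decrease when the interval is moved to the left. Thus, for $0<s\le a$,

$$\psi\big(F(y+a)-F(y)\big)-\psi\big(F(y+s)-F(y)\big)\ \ge\ \psi\big(F(y+a)\big)-\psi\big(F(y+s)\big).$$

The function $\psi\circ F$ is bounded and vanishes outside $[0,\tau]$. The right side is a difference of two of its translates, so it integrates to zero. Therefore $\Phi(a)\ge\Phi(s)$. Taking $s=b/e$ and using F2), we get $\Phi(a)\ge s(\ln b-\ln s)=b/e$, which is (5). ∎

We now prove the main theorem.

**Theorem 2.** *Under A), and in particular for every DBMT channel,*

$$\mathsf C^{\rm lb}(\tau)<\mathsf C(\tau)\le\mathsf C^{\rm ub}(\tau),$$

*where*

$$\mathsf C^{\rm lb}(\tau)=\max_{a\ge0}\ \frac{p\,\big(\tfrac12\ln(a^2+b^2)-h(Z)\big)}{a+\tau},\tag{6}$$

$$\mathsf C^{\rm ub}(\tau)=\max_{a\ge0}\ \frac{p\,\big(\ln(a+\tau)-h(Z)\big)}{a+\tau}.\tag{7}$$

*Proof:* Both objectives are continuous on $[0,\infty)$, are positive for $a>0$, and tend to zero as $a\to\infty$. Hence both maxima exist. Since $X+Z\in[0,a+\tau]$, the upper bound follows from (3) and F1).

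For the lower bound, put $\rho=a/b$. The objective in (6) is then a positive constant times $\ln(1+\rho^2)/(\rho+\tau/b)$. Fix a maximizer $\rho>0$. The derivative vanishes there, so

$$2\rho\,(\rho+\tau/b)=(1+\rho^2)\ln(1+\rho^2)\le(1+\rho^2)\rho^2 .$$

As $\tau/b\ge1$, this gives $\rho(\rho^2-1)\ge2$, and hence $\rho>3/2>e/2$. At $a=\rho b$, Lemma 2 now yields

$$\tfrac12\ln(a^2+b^2)\ \le\ \ln a+\frac1{2\rho^2}\ <\ \ln a+\frac1{e\rho}\ \le\ h(U_a+Z).\tag{8}$$

Choosing $X=U_a$ in (3) completes the proof. ∎

**Remark 1.** The bounds (6) and (7) are exactly those of [1, Theorem 3]. In the notation used there, $p=F_{T_n}(\tau_n)$, $h(Z)=h(T_n\mid T_n\le\tau_n)$, and $\frac12\ln(a^2+b^2)$ is $m(\tau_x,\tau_n,T_n)$ in nats. The proof also gives the strictly better explicit bound

$$\mathsf C(\tau)\ \ge\ \max_{a\ge b/e}\ \frac{p}{a+\tau}\Big(\ln\frac ab+\frac{b}{ea}\Big)\ >\ \mathsf C^{\rm lb}(\tau).\tag{9}$$

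**Remark 2.** Lemma 2 is not a proof of the EPI. By (8), it is stronger than the EPI for a uniform input when $a>eb/2$, but for shorter intervals it can be weaker. Those intervals never maximize (6), so the theorem loses nothing.

## IV. First Arrival and Average Receivers

Suppose that $M$ particles with i.i.d. delays are released together at time $X$. The number $J$ that arrive is binomial with parameters $M$ and $p$. Let $p_M=\Pr\{J\ge1\}=1-(1-p)^M$. As in [1, Sec. V], the receiver keeps either the earliest arrival time or the mean of the $J$ arrival times. Let $Z_M$ be the corresponding minimum or mean of the delays, conditioned on $J\ge1$.

**Corollary 1.** *Under A), for either receiver and every $M\ge1$, Theorems 1 and 2 and the bound (9) hold with $(p,Z,b)$ replaced by $(p_M,Z_M,e^{h(Z_M)})$.*

*Proof:* Each receiver sees a channel of the form (1), with infinite delay when $J=0$. Given $J=j\ge1$, the delays of the arriving particles are i.i.d. copies of $Z$. Their minimum and their mean both lie in $[0,\tau]$ and have densities bounded by $j\sup f$. Mixing over $j\le M$ shows that A) holds for $Z_M$. ∎

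**Remark 3.** In [1, Theorems 6 and 7], $Z_M$ is replaced by a Gumbel or Gaussian approximation for large $M$. Corollary 1 keeps the exact law, and we make no claim about those approximations.

The poly-logarithmic growth observed numerically in [1, Sec. VI] can be proved for the average receiver without a limit law.

**Corollary 2.** *For the DBMT channel with fixed $c$ and lifetime $\tau=c/\ln M$, the capacity with the average receiver is at least $(1-o(1))(\ln M)^2/(8c)$ as $M\to\infty$.*

*Proof:* We have $\operatorname{Var}Z\le\tau^2/4$, $1/J\le2/(J+1)$ for $J\ge1$, and

$$\mathbb E\frac1{J+1}=\frac{1-(1-p)^{M+1}}{(M+1)p}\le\frac1{Mp}.$$

It follows that

$$\operatorname{Var}Z_M=\operatorname{Var}Z\cdot\mathbb E[1/J\mid J\ge1]\le\frac{\tau^2}{2Mp\,p_M}.$$

Take $a=\tau$ and $X=U_\tau$. By F2), $h(X+Z_M)\ge\ln\tau$. The Gaussian maximum-entropy bound [11, Ch. 8] gives $h(Z_M)\le\frac12\ln(2\pi e\operatorname{Var}Z_M)$. By Corollary 1, the capacity is at least

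$$\frac{p_M}{4\tau}\ln\frac{Mp\,p_M}{\pi e}.$$

For $\tau=c/\ln M$ we have $p=\operatorname{erfc}\big(\sqrt{(\ln M)/2}\big)=M^{-1/2+o(1)}$, so $p_M\to1$ and the claim follows. ∎

## V. Numerical Results

For one particle and $c=1$, [1, Table I] reports that the lower bound (6) is largest at $\tau=0.59$ and $a=1.63$. At this lifetime, Lemma 1 gives $p\approx0.193$ and $b\approx0.487$. Thus $\rho\approx3.35$, well above $e/2$. The bound (6) is about $0.157$ bits per second, while the objective in (9) at the same point is about $0.165$ bits per second.

## VI. Conclusions and Future Work

The capacity bounds of [1] for the single-particle DBMT channel do not require the EPI. One concavity inequality gives a strictly larger lower bound for every delay satisfying A). The improvement comes entirely from a better estimate for the uniform input. It remains to be seen whether an equally short argument, applied to other inputs, can narrow the gap to the upper bound further.

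## Appendix A: Proof of Theorem 1

Fix $a$ and a law for $X$ on $[0,a]$. With respect to Lebesgue measure plus a unit mass at $\phi$, the channel has density $q(y|x)=pf(y-x)$ for real $y$, and $q(\phi|x)=1-p$. Put $q(y)=\mathbb E\,q(y|X)$, and let $i(x,y)=\ln\big(q(y|x)/q(y)\big)$ wherever $q(y)>0$.

If nothing arrives, then $i(X,Y)=0$. Arrival is independent of $X$, and given arrival $i(X,Y)$ is distributed as $\ln f(Z)-\ln f_{X+Z}(X+Z)$. Both densities are bounded with bounded support, so $i(X,Y)$ is integrable and

$$I(X;Y)=\mathbb E\,i(X,Y)=p\,\big(h(X+Z)-h(Z)\big).\tag{10}$$

Let $S$ denote the right side of (3).

### A. Achievability

Let $0<R(a+\tau)<\theta<I(X;Y)$. Draw all letters of the $N$ codewords independently from the law of $X$. A codeword $(x_k)$ *passes* if $\sum_{k=1}^K i(x_k,Y_k)>K\theta$. The decoder returns the passing codeword if there is exactly one.

By the law of large numbers, the transmitted codeword passes with probability tending to one. Any other codeword $(X'_k)$ is independent of the outputs, so $\mathbb E\exp\sum_k i(X_k',Y_k)=1$. By Markov's inequality, it passes with probability at most $e^{-K\theta}$. The error probability averaged over codebooks is therefore at most $o(1)+Ne^{-K\theta}\to0$, and some codebook does at least as well. By (10), $\mathsf C(\tau)\ge S$.

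### B. Converse

For a code with error probability $P_e$, Fano's inequality, memorylessness, and (10) give

$$(1-P_e)\ln N-\ln2\ \le\ \sum_{k=1}^K I(X_k;Y_k)\ \le\ K(a+\tau)S.$$

Dividing by $K(a+\tau)$ and letting $K\to\infty$ with $P_e\to0$ gives $R\le S$.

### C. Inputs With Densities

For any $X\in[0,a]$, the input $X+U_\epsilon\in[0,a+\epsilon]$ has a density, and $h(X+U_\epsilon+Z)\ge h(X+Z)$ by F2). Letting $\epsilon\to0$ shows that inputs with densities give the same supremum. ∎

## Appendix B: Proof of Lemma 1

By (2), $V=\sqrt{c/(2T)}$ has density $\frac2{\sqrt\pi}e^{-v^2}$ on $v>0$. The event $T\le\tau$ is the event $V\ge r$, so $p=\operatorname{erfc}(r)$.

Write $\mathbb E[\,\cdot\,;A]$ for the expectation restricted to an event $A$. Since $f=f_T/p$ on $(0,\tau]$, we have $h(Z)=\ln p+\eta/p$ with

$$\eta=\mathbb E[-\ln f_T(T);V\ge r]=\frac p2\ln\frac{2\pi}c+\frac32\,\mathbb E[\ln T;V\ge r]+\mathbb E[V^2;V\ge r].\tag{11}$$

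Integration by parts shows that the last term is $p/2+re^{-r^2}/\sqrt\pi$.

For the middle term, note that $V^2$ is a gamma RV with shape $\frac12$ and unit scale. Hence $\mathbb E\ln V^2=\Gamma'(\frac12)/\Gamma(\frac12)=-\gamma-2\ln2$ [12, Sec. 5.4], and so

$$\mathbb E\ln T=\ln(2c)+\gamma.\tag{12}$$

On the event $V<r$ we write $\ln T=\ln\tau+2\ln(r/V)$ and expand $e^{-v^2}$. The series converges uniformly on $[0,r]$, where $\ln(r/v)$ is integrable, so we may integrate term by term. Using $\int_0^r v^{2k}\ln(r/v)\,dv=r^{2k+1}/(2k+1)^2$, we obtain

$$\mathbb E[\ln T;V<r]=(1-p)\ln\tau+\frac4{\sqrt\pi}\int_0^r e^{-v^2}\ln\frac rv\,dv=(1-p)\ln\tau+\frac{4rg}{\sqrt\pi}.\tag{13}$$

Subtracting (13) from (12) and substituting into (11) gives (4). The hypergeometric form of $g$ follows from the rising-factorial identity $(\frac12)_k/(\frac32)_k=1/(2k+1)$. ∎
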